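\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Query Exponents for Every Ranking Length in\\
Rank-Based Zeroth-order Optimization of Stochastic Smooth Functions}
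\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic zeroth-order (ZO) optimization with ordinal feedback, an oracle draws one sample and sorts $N$ points by their loss on it. We determine how much longer rankings help, and when they are as good as function values. Rankings do not identify the minimizer of the expected loss, so we study the rest points of rank-based algorithms, the equilibria of the mean normalized gradient. The losses are strongly convex on $\RR^d$ with condition number $\kappa$, have bounded third derivatives, and have nonvanishing gradients on the feasible set. Let $m=\min\{\lfloor(\kappa-1)^2/(8(\kappa+1))\rfloor,d-2\}$. Outside a discrete set of $\kappa$, the minimax number of queried points is $\varepsilon^{-(m/2+2)+o(1)}$ for comparisons, and $\varepsilon^{-\max\{2,m/2\}+o(1)}$ both for unlimited rankings and for values. For $m\ge12$ we find the whole trade-off. The exponent is $m/2+3/2$ for $N=3$ and $m/2+1$ for every fixed $N\ge4$. For $N=\varepsilon^{-\nu}$ it decreases along two explicit line segments and reaches the value-based exponent exactly at $\nu=m/(m-1)$. The lower bounds hold for all adaptive randomized algorithms.
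\end{abstract}

\section{Introduction}

Many optimization procedures see only the order of their candidate solutions. Evolution strategies sort their offspring \citep{hansen}, and people who assess a generative model rank its outputs \citep{tang}. The loss usually depends on a random sample $\xi$, such as a prompt or a user. One oracle call then draws $\xi$ and sorts $N$ points by $f(\cdot\,;\xi)$. The designer of such a system has to decide whether to collect pairs, short lists or long lists.

Ye \citep{ye} analyzes this oracle on smooth objectives and raises the question of how the richness of the feedback trades off against query complexity. The bounds in that paper match value-based ones, and their leading terms do not depend on $N$. However, they use a step size proportional to $\norm{\nabla f(x_t;\xi_t)}$, which no ranking reveals. Some such side information is unavoidable. Rescaling the sample losses by different positive factors preserves all rankings and can move the minimizer of the mean \citep{garg,saha21,csx}.

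What rankings do determine is the mean normalized gradient
\begin{equation}\label{eq:V}
V(x):=\EE_\xi[n(x;\xi)],\qquad n(x;\xi):=\frac{\nabla f(x;\xi)}{\norm{\nabla f(x;\xi)}}.
\end{equation}
By rotational symmetry, the mean search direction of the algorithm in \citep{ye} tends to a negative multiple of $V$ as the sampling radius shrinks. With step sizes chosen independently of the sample, its rest points are therefore the zeros of $V$. In social choice these points are known as \emph{directional equilibria} \citep{hylland,chung}. Garg et al.\ \citep{garg} prove convergence to them for special losses and describe general convergence as open. We take these points as the goal and ask how many queries each kind of feedback needs.

Earlier complexity results concern other settings. For a single objective, comparisons recover gradient directions efficiently \citep{sx}, and multiway feedback reduces the number of rounds \citep{saha24}. Pan et al.\ \citep{pan} compare rankings with signs for recovering a gradient direction. Chen et al.\ \citep{csx} give optimal estimators for stochastic comparisons whose error probability encodes the gap in value, a signal that exact rankings lack. We know of no earlier minimax rate for directional equilibria, under any oracle.

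Our contributions are the following, with $m$ as in the abstract.
\begin{itemize}
\item We show that the minimax number of queried points is $\varepsilon^{-a+o(1)}$, with $a$ given below (Theorems~\ref{thm:main} and~\ref{thm:trade}). The condition $m\ge12$ holds when $\kappa\ge99$ and $d\ge14$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Feedback & Exponent $a$ & Range\\\hline
$N=2$ & $m/2+2$ & all $m$\\
$N=3$ & $m/2+3/2$ & $m\ge12$\\
fixed $N\ge4$ & $m/2+1$ & $m\ge12$\\
$N=\lceil\varepsilon^{-\nu}\rceil$ & $m/2+\max\{1-\nu,\ \frac{m-(m-1)\nu}{m+1},\ 0\}$ & $m\ge12$\\
unlimited $N$, or values and gradients & $\max\{2,m/2\}$ & all $m$
\end{tabular}
\end{center}
\item Ordinal feedback can thus match values, but for $m\ge12$ only with rankings longer than $1/\varepsilon$. A third point and a fourth point each save a polynomial factor, and a fifth does not.
\item For $d\ge3$, comparisons attain the statistical rate $\varepsilon^{-2}$ and match values when $\kappa<5+4\sqrt2$. They do neither when $\kappa>5+4\sqrt2$.
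\end{itemize}

Several of our tools are classical. Bisection by topological degree is the optimal way to find general Brouwer fixed points \citep{chendeng}, and hidden paths give the lower bounds for that problem \citep{hpv,chenteng}. Bounding a dimension by volume contraction goes back to \citep{douady}. We also use multilevel Monte Carlo \citep{heinrich}, random routing \citep{valiant}, and an edge-deletion argument in the spirit of \citep{goos}. The new ingredients are the exact effective dimension $m+1$ of $V$, the estimators for each ranking length, and the matching bounds on the information in one ranking.

\section{Notation and Preliminaries}

Let $d\ge2$ and let $X\subset\RR^d$ be nonempty, compact and convex. We write $\Pi$ for the Euclidean projection onto $X$, $\cN_X(x)$ for the normal cone, and $e_i$ for the coordinate vectors. A number is dyadic if it is an integer power of two. Dyadic cubes are the closed cubes of the standard grid of dyadic side.

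\begin{assumption}\label{ass:1}
Every $f(\cdot\,;\xi)$ is $C^3$ on $\RR^d$, with $\mu I\preceq\nabla^2f\preceq LI$ and $\norm{D^3f}\le M$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{ass:2}
For all $x\in X$ and all $\xi$, we have $0<G_\ell\le\norm{\nabla f(x;\xi)}\le G_u$.
\end{assumption}
Assumption~\ref{ass:2} is the counterpart of the two gradient assumptions of \citep{ye}. Together the assumptions give uniform bounds on the first two derivatives of $n(\cdot\,;\xi)$ and $V$ in a fixed neighborhood of $X$. Set
\[
\kappa=\frac L\mu,\qquad \theta(\kappa)=\frac{(\kappa-1)^2}{8(\kappa+1)},\qquad m=\min\{\lfloor\theta(\kappa)\rfloor,\ d-2\}.
\]
The function $\theta$ is increasing and equals $j$ at $\kappa_j=4j+1+4\sqrt{j(j+1)}$.

We call $x\in X$ an \emph{$\varepsilon$-equilibrium} if $\dist(0,V(x)+\cN_X(x))\le\varepsilon$. In the interior this means $\norm{V(x)}\le\varepsilon$. An exact equilibrium $x$ minimizes $\EE[f(\cdot\,;\xi)/\norm{\nabla f(x;\xi)}]$ over $X$, so all samples pull on it with equal strength. An interior equilibrium is also stationary for the mean loss up to the noise level. Indeed, $g=\EE\nabla f(x;\xi)$ satisfies $\norm g\le\EE\dotprod{n,\nabla f(x;\xi)}\le\norm{V(x)}\norm g+\EE\norm{\nabla f(x;\xi)-g}$.

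A \emph{query} is a finite set of points within distance one of $X$, and its cost is its size, as in \citep{ye}. Each query receives a fresh independent $\xi$. The rank oracle accepts at most $N$ points and returns them in increasing order of $f(\cdot\,;\xi)$, breaking ties lexicographically. The value oracle accepts any number of points and returns the values and gradients of $f(\cdot\,;\xi)$. Fix the \emph{parameters} $(d,X,\mu,L,M,G_\ell,G_u)$. Let $\cQ_N(\varepsilon)$ and $\cQ_{\rm val}(\varepsilon)$ be the smallest budgets with which an adaptive randomized algorithm finds an $\varepsilon$-equilibrium of every instance with probability at least $2/3$. Clearly $\cQ_{\rm val}\le\cQ_\infty\le\cQ_N$.

Constants $c,C>0$ and those in $\cO(\cdot)$ may depend on the parameters, including $d$. The notation $\tO$ also hides powers of $\log(1/\varepsilon)$, and $\varepsilon$ is always sufficiently small.

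\section{Algorithm Description}

We look for a zero of the normal map \citep{robinson}
\[
F(z)=V(\Pi z)+z-\Pi z,\qquad z\in\RR^d.
\]
This map is Lipschitz, and $\norm{F(z)}\le\varepsilon$ implies that $\Pi z$ is an $\varepsilon$-equilibrium. Since $\norm V\le1$, there is a cube $B_0$ centered at the origin with $\dotprod{F(z),z}>0$ on its boundary. Hence $\deg(F,B_0)=1$.

The algorithm works at the dyadic scales $s$ between a small dyadic constant $s_0$ and a finest scale $h$. A set $S$ within distance $s_0$ of $X$ is \emph{thin} if, at each of these scales, it meets at most $C_0s^{-m}\log^2(1/h)$ dyadic cubes of side $s$. All queries are made by a subroutine \textsc{Estimate}, constructed in Section~\ref{sec:est}. Given a thin set, it returns $V$ on that set with error $\cO(h^2\log(1/h))$, with probability at least $1-h$. The constant $C_0$ affects only its cost.

For a cube $Q$ of side $s$ and center $z_Q$, take the nodes $\Pi z_Q$ and $\Pi z_Q+se_i$, $i\le d$. Let $\widehat V_Q$ be the affine interpolant of the estimates at these nodes, and put $F_Q(z)=\widehat V_Q(\Pi z)+z-\Pi z$. When the estimates are accurate, Taylor's formula gives a constant $C_1$ such that
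\begin{equation}\label{eq:model}
\norm{F_Q-F}\le\eta(s):=C_1\big(s^2+h^2\log(1/h)\big)\quad\text{on }Q.
\end{equation}
We take the largest dyadic $h\le s_0$ with $2\eta(h)\le\varepsilon$. Thus $h$ equals $\sqrt\varepsilon$ up to a logarithmic factor.

\begin{algorithm}[ht]
\caption{Rank-Based Bisection for Stochastic Smooth Functions}\label{alg}
\begin{algorithmic}[1]
\STATE Set $B=B_0$.
\WHILE{$\operatorname{diam}B>\varepsilon/\operatorname{Lip}(F)$}
\STATE Cut the longest side of $B$ at a uniform point of its middle third. Call the cross-section $\Sigma$.
\STATE Activate the dyadic cubes of side $s_0$ that meet $\Sigma$.
\FOR{$s=s_0,s_0/2,\dots,h$}
\STATE Call \textsc{Estimate} on the nodes of the active cubes of side $s$. Abort if this set is not thin.
\STATE Call such a cube $Q$ \emph{certified} if $\norm{F_Q}>\eta(s)$ throughout $Q$.
\STATE If $s>h$, activate those children of uncertified cubes that meet $\Sigma$.
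\STATE If $s=h$ and some $Q$ is uncertified, return $\Pi z$ for a $z\in Q$ with $\norm{F_Q(z)}\le\eta(h)$.
\ENDFOR
\STATE Replace $B$ by a part on which $F$ has nonzero degree (see Lemma~\ref{lem:search}).
\ENDWHILE
\STATE Return $\Pi z$ for any $z\in B$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We first show that $V$ fails to be strongly monotone in at most $m+1$ directions.

\begin{lemma}\label{lem:trace}
For $x\in X$, the $(m+2)$-th smallest eigenvalue of the symmetric part of $DV(x)$ is at least $c$.
\end{lemma}
\begin{proof}
We have $DV=\EE[PH/\norm{\nabla f}]$, where $P=I-nn^\top$ and $H=\nabla^2f(x;\xi)$. It suffices to bound from below the trace of $PH$ on any subspace of dimension $m+2$, since this bounds the sum of the $m+2$ smallest eigenvalues. If $m+2=d$, the trace is at least $(d-1)\mu$.

Otherwise $m+1>\theta(\kappa)$. Choose an orthonormal basis of the subspace with $m+1$ vectors orthogonal to $n$. Each of these contributes at least $\mu$. For the last vector $v$, write $Pv=bu$ with $\norm u=1$ and $b=\dotprod{u,v}\in[0,1]$. Then
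\[
v^\top PHv=\frac b4\big[(u+v)^\top H(u+v)-(u-v)^\top H(u-v)\big]\ge\frac\mu2\big[(\kappa+1)b^2-(\kappa-1)b\big]\ge-\mu\theta(\kappa).
\]
The trace is therefore at least $\mu(m+1-\theta(\kappa))>0$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $C_2>0$, and let $B\subset B_0$ be a box with longest side $w$. The set $\{z\in B:\norm{F(z)}\le C_2s\}$ meets $\cO((1+w/s)^{m+1})$ dyadic cubes of side $s$.
\end{lemma}
\begin{proof}
Cover $B_0$ by $\cO(1)$ balls of small fixed radius, and consider one with center $z_0$. Let $E$ project onto the lowest $m+1$ eigenvectors of the symmetric part of $DV(\Pi z_0)$. For $z,z'$ in the ball put $\Delta=\Pi z-\Pi z'$. The normal cone is monotone and $DV$ is Lipschitz, so Lemma~\ref{lem:trace} gives
\[
\dotprod{F(z)-F(z'),\Delta}\ge\dotprod{V(\Pi z)-V(\Pi z'),\Delta}\ge c\norm\Delta^2-C\norm{E\Delta}^2.
\]
If both points lie in our set, then $\norm\Delta\le C(\norm{E\Delta}+s)$. The identity $z=\Pi z+F(z)-V(\Pi z)$ gives the same bound for $\norm{z-z'}$. Now cover $E\Pi(B)$ by $\cO((1+w/s)^{m+1})$ sets of diameter $s$. Within our set and this ball, each has a preimage of diameter $\cO(s)$.
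\end{proof}

\begin{lemma}\label{lem:search}
If $C_0$ is large enough, Algorithm~\ref{alg} returns an $\varepsilon$-equilibrium with probability at least $2/3$. It calls \textsc{Estimate} $\cO(\log^2(1/h))$ times.
\end{lemma}
\begin{proof}
Every $d$ cuts multiply the longest side by at most $2/3$. So there are $\cO(\log(1/h))$ cuts, each with $\cO(\log(1/h))$ scales, and all estimates are accurate with probability $1-o(1)$.

Assume they are accurate. By \eqref{eq:model}, a point returned inside the loop comes from a $z$ with $\norm{F(z)}\le2\eta(h)\le\varepsilon$. On a certified cube we have $\dotprod{F_Q,F}>0$. The boundaries of the two parts of $B$ are covered by $\partial B_0$ and by certified cubes of the current and earlier cuts. Take any continuous $F'$ with $\dotprod{F_Q,F'}>0$ on each certified cube and $\dotprod{F'(z),z}>0$ on $\partial B_0$. The linear homotopy from $F'$ to $F$ has no zero on those boundaries. Hence the data determine both degrees, and by additivity one is nonzero. The final box therefore contains a zero of $F$, so the last line is correct too.

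It remains to check thinness. Since $\eta(s)=\cO(s)$, an uncertified cube of side $s$ has $\norm F\le C_2s$ throughout. It is thus one of the cubes of Lemma~\ref{lem:count}. Given the past, each of those meets $\Sigma$ with probability at most $\min\{1,3s/w\}$, so $\cO(s^{-m})$ of them do in expectation. By Markov's inequality and a union bound, with probability $0.9$ there are $\cO(s^{-m}\log^2(1/h))$ active cubes for every cut and every $s$. This bounds the number of nodes at scale $s$, which proves thinness at all scales $s'\le s$. For $s'>s$, each node is within $\cO(s')$ of the projected center of its active ancestor of side $s'$.
\end{proof}

\section{Estimating the Descent Direction}\label{sec:est}

We now implement \textsc{Estimate}. Interpolation on a cube will mean tensor-product quadratic interpolation at $3^d$ equally spaced nodes. Every mean is estimated to accuracy $h^2$ by Lemma~\ref{lem:std}, using $\tO(1+v/h^4)$ samples when the second moment is $v$. There are only polynomially many means, so a union bound controls all of them. Errors are summed over $\cO(\log(1/h))$ levels.

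\subsection{Short Rankings}

Let $\norm p,\norm q\le2$ and $\norm{p-q}\ge1$. Draw a Haar orthogonal matrix $O$, put $u=O(p-q)/\norm{p-q}$ and $c_d=1/\EE|u_1|$, and define
\begin{equation}\label{eq:Y}
Y_t(x)=c_d\,u\,\sign\big(f(x+tOp;\xi)-f(x+tOq;\xi)\big),\qquad V_t=\EE Y_t.
\end{equation}
Longer chords give a more biased but smoother field.

\begin{lemma}\label{lem:chord}
For $0<t\le s_0$, in a fixed neighborhood of $X$, we have $\norm{V_t-V}\le Ct^2$ and $\norm{D^3V_t}\le C/t$.
\end{lemma}
\begin{proof}
Fix $\xi$. For $|t|\le s_0$ set
\[
G(O,x,t)=\int_0^1\dotprod{\nabla f\big(x+tO(q+\lambda(p-q))\big),O(p-q)}d\lambda,\qquad n_t(x)=c_d\,\EE_O[u\sign G].
\]
The derivatives of $G$ up to order two are bounded. For $t>0$ we have $G=(f(x+tOp)-f(x+tOq))/t$, so $V_t=\EE_\xi n_t$ and the third derivatives of $G$ in $(O,x)$ are $\cO(1/t)$.

At $t=0$ we have $|G|+\norm{\nabla_OG}\ge c$, and this persists for small $s_0$. Take a fixed fine partition of unity on the orthogonal group. Locally in $(x,t)$, on each chart either $G$ has constant sign or one coordinate derivative of $G$ is bounded away from zero. In the second case $\{G=0\}$ is a graph over the other coordinates, and the chart contributes an integral of a fixed smooth function of this graph. By implicit differentiation, the first two derivatives of the graph are bounded. Its third derivatives are affine in those of $G$, with bounded coefficients. Thus $\norm{\partial_t^2n_t}\le C$ and $\norm{D_x^3n_t}\le C/t$.

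Finally, $n_0=n$ by rotational symmetry. Also $n_t$ is even in $t$, because $G(-O,x,-t)=-G(O,x,t)$. Hence $\norm{n_t-n}\le Ct^2$.
\end{proof}

The next lemma compares two parallel chords on the same sample. A common endpoint cancels the random gradient. A common midpoint cancels the random Hessian as well.

\begin{lemma}\label{lem:short}
\textsc{Estimate} can be implemented at the following costs.
\begin{enumerate}
\item[(a)] $\tO(h^{-m-4})$ with $N=2$.
\item[(b)] $\tO(h^{-m-3})$ with $N=3$, if $m\ge3$.
\item[(c)] $\tO(h^{-m-2}/K)$ with $N=4K$, if $m\ge12$ and $K$ is an integer in $[1,h^{-1/2}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $(p,q)=(e_1,0)$. Estimate $V_h=V+\cO(h^2)$ at the nodes of the $\tO(h^{-m})$ cubes of side $h$ that meet $S$, and interpolate.

For (b) and (c) we use the sum over dyadic $t$
\[
V=V_{s_0}+\sum_{h\le t<s_0}(V_t-V_{2t})+\cO(h^2).
\]
Interpolate the term of index $t$ on the cubes meeting $S$ whose side is the largest dyadic number not exceeding $(th^2)^{1/3}$. By Lemma~\ref{lem:chord} the error is $\cO(h^2)$. The number of nodes is $\tO(h^{-m}(t/h)^{-m/3})$. The term $V_{s_0}$ is estimated from single comparisons at cost $\tO(h^{-2m/3-4})$, which is within both budgets. For the other terms we sample $Y_t-Y_{2t}$ with common $O$ and $\xi$.

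In (b), take $(p,q)=(e_1,0)$ and rank $x,x+tu,x+2tu$. The two signs differ only if $|\dotprod{n,u}|\le Ct$, so the second moment is $\cO(t)$. Level $t$ costs $\tO(h^{-m-3}(t/h)^{1-m/3})$.

In (c), let $Y_t$ be the average of \eqref{eq:Y} over the $K^2$ pairs
\[
p_i=e_1+iKh^2e_2,\qquad q_j=-e_1-jh^2e_2,\qquad 0\le i,j<K.
\]
Lemma~\ref{lem:chord} applies to the average, and a single random pair suffices for $V_{s_0}$. One ranking of $4K$ points gives $Y_t-Y_{2t}$. Since $\norm{p_i+q_j}\le K^2h^2\le t$, Taylor's formula yields
\[
\frac{f(x+tOp_i)-f(x+tOq_j)}{t\norm{\nabla f(x)}}=2v_1+lh^2v_2+\cO(t^2),\qquad v=O^\top n,\quad l=iK+j.
\]
So pair $l$ contributes only if $|2v_1+lh^2v_2|\le Ct^2$. Because $d\ge4$, the vector $(v_1,v_2)$ has a bounded density. Two pairs $l\ne l'$ both contribute with probability $\cO(t^4/(h^2|l-l'|))$, the area of a parallelogram. A single pair contributes with probability $\cO(t^2)=\cO(t^4/h^2)$. Summing over $l,l'$ gives
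\[
\EE\norm{Y_t-Y_{2t}}^2\le C\,\frac{t^4\log(2K)}{K^2h^2}.
\]
Level $t$ therefore costs $\tO(K^{-1}h^{-m-2}(t/h)^{4-m/3})$.
\end{proof}

\subsection{Long Rankings}

A long ranking can measure the level sets of one sample, in the manner of a vernier scale. We work separately in each dyadic cube of side $s_0$ that meets $S$. To each query we add a fixed fine net of a small sphere around the center of that cube. The last-ranked net point gives $n$ at the center to any prescribed constant accuracy. It thus determines a direction $e=e(\xi)\in\{\pm e_i\}$ with $\partial_ef\ge c$ on a ball of fixed radius, and we take $s_0$ much smaller than this radius. Each query contains the points described below for all $2d$ candidates for $e$, and we use only those for $e(\xi)$. This changes lengths by a constant factor.

For $q$ in the cube and $p$ nearby, define $\sigma(p,q)$ by $f(q+\sigma e;\xi)=f(p;\xi)$. Then $|\sigma|\le C\norm{p-q}$. The map $\sigma(\cdot,q)$ has bounded derivatives up to order three, and
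\begin{equation}\label{eq:sigma}
\nabla_p\sigma=\nabla f(p)/\partial_ef(q+\sigma e).
\end{equation}
Given $\delta>0$ and an integer $a\ge1$, we call the points $q+ja\delta e$ in the ball, $j\in\mathbb Z$, \emph{marks}. We call $p+i\delta e$, $0\le i\le2a$, \emph{probes}. Let $j^*$ index the first mark ranked after $p$, and let $i^*$ index the first probe ranked after that mark. The \emph{reading} is $\hat\sigma=(j^*a-i^*)\delta$. It can be found from any ranking that contains the probes and the marks $j^*-1,j^*$, and it does not depend on the other points.

\begin{lemma}\label{lem:vernier}
If $t\le s_0$, $\norm{p-q}\le dt$, $a\delta\le t$ and $at\le2$, then the reading exists and $|\hat\sigma-\sigma|\le C\delta$.
\end{lemma}
\begin{proof}
We have $\sigma\le j^*a\delta\le\sigma+a\delta$. By \eqref{eq:sigma}, the function $\lambda\mapsto\sigma(p+\lambda e,q)$ has derivative $1+\cO(t)\ge2/3$ on $[0,2a\delta]$. So $i^*$ exists, and the function crosses $j^*a\delta$ between $(i^*-1)\delta$ and $i^*\delta$. Hence $j^*a\delta=\sigma+i^*\delta+\cO(\delta+ta\delta)$.
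\end{proof}

\begin{lemma}\label{lem:long}
\textsc{Estimate} can be implemented at the following costs.
\begin{enumerate}
\item[(a)] $\tO(h^{-4}+h^{-m})$ with unlimited $N$.
\item[(b)] $\tO(h^{-m-1}(Kh)^{-\frac{m-1}{m+1}})$ with $N=\cO(K)$, if $m\ge4$ and $h^{-1}\le K\le h^{-2m/(m-1)}$.
\item[(c)] $\tO(h^{-m-2}/K)$ with $N=\cO(K)$, if $m\ge4$ and $h^{-1/2}\le K\le h^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each dyadic cube $Q$ of side $s$ that meets $S$, with parent $Q'$, we construct a random polynomial $I_Q$ such that on $Q$
\begin{equation}\label{eq:ml}
\EE I_Q=V+\cO(s^2),\qquad\text{and, if $s<s_0$,}\quad I_Q-I_{Q'}=\cO(s^2)\ \text{ surely}.
\end{equation}
We estimate $\EE I_Q$ for $s=s_0$, at cost $\tO(h^{-4})$. For $h\le s<s_0$ we estimate the node values of $\EE[I_Q-I_{Q'}]$. Summing along the cubes that contain a point of $S$ gives the output.

In (a) and (b), choose a dyadic $t\in[s,s_0]$ and an integer $a$ for each $s$, and put $\delta=s^3$. Let $q$ be the center of the cube of side $t$ that contains $Q$. At each node $x$ of $Q$, read $\sigma(x\pm se_i,q)$ for all $i$. By Lemma~\ref{lem:vernier} and \eqref{eq:sigma}, the normalized vector of central differences is $n(x;\xi)+\cO(s^2)$. The interpolant $I_Q$ of these vectors satisfies \eqref{eq:ml}. A cube needs $\cO(a)$ probes and $\tO((s/h)^4)$ samples. All cubes with the same $q$ share $\cO(t/(as^3))$ marks. With the choices below, their parents also share one set of marks, and have requirements of the same order.

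For (a), take $t=s_0$ and $a=1$. One sample for every cube costs $\tO(s^{-m}+s^{-3})$. Level $s$ thus costs $\tO(h^{-4}(s^{4-m}+s))=\tO(h^{-4}+h^{-m})$.

For (b), let $T\ge1$ be the largest dyadic number with $T^{(m+1)/2}\le Kh$. Then $A:=h^{-1}T^{-(m-1)/2}\ge1$. Take
\[
t=\min\{Ts,s_0\},\qquad a=\lceil s^{-1}T^{-(m-1)/2}\rceil\le2A.
\]
Lemma~\ref{lem:vernier} applies, since $at\le t+T^{(3-m)/2}\le2$ and $a\delta\le2s^2\le t$. Split the cubes with a common $q$ into groups of at most $T^m$, and use one ranking per group. It has $\cO(aT^m)=\cO(K)$ probes and $\cO(T^{(m+1)/2}/s)=\cO(K)$ marks. By thinness, $\tO(t^{-m})$ groups suffice. Their marks cost $\tO(As^{-m})$ in total if $t=Ts$, and $\tO(s^{-3})$ otherwise. Their probes cost $\tO(As^{-m})$. Level $s$ therefore costs $\tO(As^{4-m}h^{-4})=\tO(Ah^{-m})$.

In (c) a query cannot hold all the marks, so we reduce $n$ to one scalar and guess its range. Draw $u$ uniformly from the unit sphere of $e^\perp$, and put $\rho(x)=\partial_uf(x)/\partial_ef(x)$. A uniform unit vector can be written $v=u\cos\phi+e\sin\phi$, where $\phi$ has density proportional to $\cos^{d-2}\phi$ on $(-\pi/2,\pi/2)$. Hence
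\[
n(x;\xi)=\EE_u\Phi(u,\rho(x)),\qquad\Phi(u,\rho):=c_d\,\EE_\phi[v\sign(\rho+\tan\phi)],
\]
and $\Phi$ is smooth in $\rho$. Take $t=s^2$, $\delta=s^4$ and $a=\lceil\min\{K,1/s\}\rceil$. Then $\hat\rho(x):=\hat\sigma(x+s^2u,x)/s^2=\rho(x)+\cO(s^2)$. Let $I_Q$ interpolate $\Phi(u,\hat\rho)$. With the same $u$ for $Q$ and $Q'$, \eqref{eq:ml} holds.

Put $\omega=a^2s^2\in[s,4]$. Partition the bounded range of $\hat\rho$ into $\ell=\cO(1/\omega)$ intervals of length $\omega$, and choose one uniformly. In units of $\rho$, the marks have spacing of order $as^2$. Include only the $\cO(a)$ marks per node that lie within $C\omega$ of the chosen interval. The ranking shows whether $\hat\rho$ at the center of $Q$ lies in the interval. If it does, all readings for $Q$ and $Q'$ are available, since they differ from this one by $\cO(s)$. We then output $\ell(I_Q-I_{Q'})$, and otherwise zero. This output is unbiased and has second moment $\cO(s^4/\omega)=\cO(s^2/a^2)$. Level $s$ costs $\tO(s^{2-m}/(ah^4))$. Since $1/a\le s/(Kh)$, this is $\tO(h^{-m-2}/K)$.
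\end{proof}

\section{Lower Bounds}

In this section $m\ge1$ and $\kappa>\kappa_m$. Put $k=m+1$ and write $x=(z,w)\in\RR^k\times\RR^{d-k}$. Let $y=w_1$, with coordinate vector $e_y$, and let $\tilde x=(x,\norm x^2/2)$.

\subsection{Hard Instances}

The first lemma shows that Lemma~\ref{lem:trace} is sharp in a strong sense: every small smooth field on $\RR^k$ occurs as a restriction of $V$.

\begin{lemma}\label{lem:embed}
There are parameters with the given $d,\kappa$ and with $X=[-R,R]^d$ for which the following holds. Let $h\le R$, and let $W:\RR^k\to\RR^k$ be smooth with $\norm{D^lW}\le h^{2-l}$ for $0\le l\le3$. Then there is an instance $f(x;\xi)=g_W(x;\iota)+\dotprod{\zeta,\tilde x}$ with these properties.
\begin{enumerate}
\item[(a)] The law of $\xi=(\iota,\zeta)$ is fixed. The variable $\iota$ takes finitely many values, and $\zeta$ is independent of it with a density $\varphi^2$, where $\varphi\in C_c^\infty(\RR^{d+1})$.
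\item[(b)] On $X$ we have $V(z,0)=(W(z),0)$. Every $\varepsilon$-equilibrium has $\dist(0,W(z)+\cN_{[-R,R]^k}(z))\le C\varepsilon$.
\item[(c)] For two such fields, $p=g_W-g_{W'}$ satisfies $\norm{D^lp}\le Ch^{3-l}$ for $0\le l\le3$, and $p(z,w)=0$ whenever $W(z)=W'(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b=(\kappa_m-1)/(2(\kappa_m+1))$ and $\bar b=\sqrt{1-b^2}$. Take $\iota=(i,\alpha,\beta)$ uniform on $\{1,\dots,k\}\times\{\pm1\}^2$, and take $\varphi\ge0$ radial and supported in a ball of small radius $\tau$. Start from
\[
q(x;\xi)=\alpha\bar bz_i+\beta by+\frac{\norm x^2}2+\frac{\kappa_m-1}4\Big(\alpha\sqrt{1-b}\,z_i+\beta\sqrt{1+b}\,y\Big)^2+\dotprod{\zeta,\tilde x}.
\]
At $\zeta=0$ and $x=0$, the gradient is the unit vector $n=\alpha\bar be_i+\beta be_y$, and the Hessian $H$ has eigenvalues $1$ and $\kappa_m$. The diagonal entries of $(I-nn^\top)H$ at $z_i$ and $y$ are
\[
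b^2-\tfrac12(\kappa_m-1)b(1-b)=-m\qquad\text{and}\qquad\lambda:=\tfrac12(1-b^2)(\kappa_m+1)>1.
\]
The other diagonal entries equal one, and the off-diagonal entries are multiples of $\alpha\beta$. The average over $\iota$ is therefore $D_0=\operatorname{diag}(0_k,\lambda,1,\dots,1)$.

For $\psi\in\RR^k$, normalize the vector $\nabla q((z,0);\xi)-\alpha\beta\psi_ie_y$, and let $\Gamma(z,\psi)$ be the $z$-component of its mean. Symmetry gives $\Gamma(0,0)=0$. At this point $\partial_z\Gamma=\cO(\tau)$ and $\partial_\psi\Gamma=(b\bar b/k)I+\cO(\tau)$. The implicit function theorem gives a smooth $\Psi$ near the origin with
\[
\Gamma(z,\Psi(z,v))=v,\qquad\Psi(0,0)=0,\qquad\partial_z\Psi(0,0)=\cO(\tau).
\]
Let $\chi$ be a smooth cutoff equal to one on $[-2,2]^d$ and supported in $(-3,3)^d$. Let $\vartheta\in C_c^\infty(\RR)$ be odd with $\vartheta'(0)=1$. Define
\[
f=q-\alpha\beta\,\chi(x/R)\Big[y\,\Psi_i(z,0)+h\,\vartheta(y/h)\big(\Psi_i(z,W(z))-\Psi_i(z,0)\big)\Big].
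\]
By the chain rule, the second correction, including the cutoff, has $l$-th derivatives $\cO(h^{3-l})$ uniformly in $R$. This proves (c). The first correction is a cutoff of a quadratic of size $\cO(\tau)$ plus a cubic remainder. Its Hessian is at most $C\tau+C_\tau R$, and it does not depend on $h$ or $W$.

Choose $\tau$ small and then $R$ small. All Hessians then have spectrum in $[\mu,\kappa\mu]$ for a $\mu$ slightly below one, and third derivatives are bounded independently of $h$ and $W$. On $X$, gradient norms lie in $[1/2,2]$ and $\norm{DV-D_0}\le1/2$.

On $X\cap\{w=0\}$ the corrections add $-\alpha\beta\Psi_i(z,W(z))e_y$ to the gradient, so $V_z(z,0)=W(z)$. Changing the signs of $\beta$ and of the $w$-part of $\zeta$ shows that $V_w(z,0)=0$. It follows that $\dotprod{V_w(z,w),w}\ge\norm w^2/2$ on $X$. Normal vectors of the cube have nonnegative inner product with $(0,w)$. So an $\varepsilon$-equilibrium has $\norm w\le2\varepsilon$, and (b) follows because $V$ is Lipschitz.
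\end{proof}

Next, divide $[0,r]^k$ into unit cells, where $r\ge2$ is an integer. A \emph{flow} assigns a signed integer to each face between two cells. The \emph{charge} of a cell is its inflow minus its outflow, plus one for the cell at the origin.

\begin{lemma}\label{lem:flow}
Fix $\Lambda$. To each flow bounded by $\Lambda$ one can assign a smooth $U:\RR^k\to\RR^k$, with $\norm{D^lU}\le C_\Lambda$ for $0\le l\le3$, as follows. On a closed cell, $U$ depends only on the flow through the faces of that cell. Outside the box it does not depend on the flow. On every closed cell of charge zero, $\dist(0,U+\cN_{[0,r]^k})\ge c_\Lambda$. The constants do not depend on $r$.
\end{lemma}
\begin{proof}
Let $\one=(1,\dots,1)$. Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-\frac14,\frac14]^k$ and supported in $(-\frac12,\frac12)^k$. Put $U_0=(1-\chi_0)\one+\chi_0\cdot(z-\one/8)$. At a point of the box, either some $z_j>1/4$ and then $(U_0)_j>0$, or $U_0=z-\one/8$. So $0\in U_0+\cN_{[0,r]^k}$ only at $\one/8$, which is a zero of index one.

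On each inner face, replace the constant $\one$ by a smooth map into $\RR^k\setminus\{0\}$ that equals $\one$ near the boundary of the face. Choose its degree, as seen from either adjacent cell, to be the flow into that cell. We fix one such map for each direction and flow value, and extend it to a thin collar, constant in the normal direction. Near the outer faces and outside the box we keep $U_0$.

The degree on the boundary of each cell is now its charge. Extend smoothly into every cell, without zeros if the charge is zero (Lemma~\ref{lem:std}). Up to translation there are finitely many boundary patterns, and we fix one extension for each. Both bounds follow by compactness, since the distance in question is lower semicontinuous.
\end{proof}

\begin{lemma}\label{lem:wires}
Fix $\gamma\in(0,1)$, on which constants may now depend. There are $h\asymp\sqrt\varepsilon$ and $J\asymp h^{-(m-\gamma)}$ with the following property. For every algorithm that succeeds with probability $2/3$, there are instances $f,f_1,\dots,f_J$ from Lemma~\ref{lem:embed}, closed sets $Z_j\subset\RR^k$, and an event $\cE$ about the output such that:
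\begin{enumerate}
\item[(a)] $\frac1J\sum_j\big(\Pr_f(\cE)-\Pr_{f_j}(\cE)\big)\ge1/7$;
\item[(b)] $f=f_j$ at all $(z,w)$ with $z\notin Z_j$;
\item[(c)] for $T\ge1$, each cube of side $Th$ meets $\cO(T^m)$ of the sets $Z_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the cells by $\{0,\dots,r-1\}^k$. Let $t_0=0,t_1,\dots,t_J$ be the cells with first coordinate zero and second coordinate below $r^{1-\gamma}$. Draw a uniform permutation $\pi$ of $\{0,\dots,J\}$ and independent uniform cells $v_1,\dots,v_J$. For $j\ge1$, path $j$ runs from $t_{\pi(j)}$ to $v_j$ and on to $t_j$. Each half, traced toward $v_j$, has $k$ straight legs that change the coordinates $1,\dots,k$ in order.

A grid line in direction $1$ carries the first leg of at most one first half. For a line in direction $i\ge2$, at most $2r^{i-1-\gamma}$ starting cells have the correct last $k-i$ coordinates. Given $\pi$, each of their paths has the $i$-th leg of its first half on this line independently with probability $r^{-(i-1)}$. The chance that at least $l=\lceil k/\gamma\rceil$ do is at most $(2r^{-\gamma})^l$. The same holds for second halves. There are $kr^{k-1}$ lines, so with probability $1-\cO(1/r)$ each line carries at most $\Lambda=2l$ legs in its direction. Call such a system of paths \emph{light}.

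For a light system, send one unit along each path and apply Lemma~\ref{lem:flow}. Then apply Lemma~\ref{lem:embed} with $h=2R/r$ and $W(z)=C_\Lambda^{-1}h^2U((z+R\one)/h)$. This defines $f$. Deleting path $j$ defines $f_j$. Let $Z_j$ be the union of the rescaled closed cells on path $j$. Property (b) is immediate. Property (c) holds because a cube of side $Th$ meets cells of only $\cO(T^{k-1})$ grid lines.

In the full system the only charged cell is $t_{\pi(0)}$. Take $r=\lfloor c\varepsilon^{-1/2}\rfloor$ with $c$ small. Let $\cE$ be the event that the $z$-part of the output lies in this rescaled cell and in no other. Lemmas~\ref{lem:embed}(b) and~\ref{lem:flow} give $\Pr_f(\cE)\ge2/3$.

Now condition on all paths other than $j$. They determine $f_j$ whenever they form a light system, and $\pi(0)$ is still uniform on two values. Hence $\EE[1_{\rm light}\Pr_{f_j}(\cE)]\le1/2$. The left side of (a), multiplied by $1_{\rm light}$, thus has mean at least $1/6-\cO(1/r)$. Some light system therefore satisfies (a).
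\end{proof}

\subsection{The Information in One Query}

We say that $x=(z,w)$ \emph{touches} $j$ if $z\in Z_j$. A point touches $\cO(1)$ indices. A query with no point touching $j$ has the same answer under $f$ and $f_j$, for either oracle. The \emph{affinity} of two laws is $\int\sqrt{dP\,dP'}$.

\begin{lemma}\label{lem:hell}
For $N\in\{2,3\}$, the laws of a ranking of $N$ points under $f$ and $f_j$ have affinity at least $1-Ch^{6-N}$.
\end{lemma}
\begin{proof}
Affinity is jointly concave, so we may fix $\iota$. Write $g=g_W$ and $p=f_j-f$. For two points, adding $p$ has the same effect as translating $\zeta$ by a vector of length $|p(x_1)-p(x_2)|/\norm{\tilde x_1-\tilde x_2}\le Ch^2$. A translation by $v$ has affinity $1-\frac12\norm{\varphi-\varphi(\cdot-v)}_{L^2}^2\ge1-C\norm v^2$, and passing to the ranking cannot decrease it.

For three distinct points, the lifts $\tilde x_i$ lie on a paraboloid, so their differences span a plane. For a function $u$, let $u^\sharp$ be the vector in this plane with $\dotprod{u^\sharp,\tilde x_i-\tilde x_l}=u(x_i)-u(x_l)$. We claim that
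\begin{equation}\label{eq:sharp}
\|u^\sharp\|\le C\big(\norm{\nabla u}_\infty+\norm{\nabla^2u}_\infty\big),
\end{equation}
with norms taken over the query region. Let $\tilde x_1\tilde x_3$ be the longest side of the lifted triangle. The component of $u^\sharp$ along it is at most $\norm{\nabla u}_\infty$. The altitude onto it is $(v,v_0)=\tilde x_2-\lambda\tilde x_1-(1-\lambda)\tilde x_3$ for some $\lambda\in[0,1]$. With $\beta=\lambda(1-\lambda)\norm{x_1-x_3}^2/2$, we have $v_0=(\norm{x_2}^2-\norm{x_2-v}^2)/2-\beta$. Hence $\beta\le C\norm{(v,v_0)}$. The claim follows from
\[
|u(x_2)-\lambda u(x_1)-(1-\lambda)u(x_3)|\le\norm{\nabla u}_\infty\norm v+\norm{\nabla^2u}_\infty\beta.
\]

Consider $f+tp$ for $0\le t\le1$. A given order of the three points occurs when the projection of $\zeta+g^\sharp+tp^\sharp$ onto the plane lies in a wedge, of some angle $\phi\in(0,\pi)$. Let $A_t$ be the corresponding set of $\zeta$, and let $P(t)=\int_{A_t}\varphi^2$. By \eqref{eq:sharp}, the edge of $A_t$ stays at bounded distance from the origin. So $A_t$ meets the support of $\varphi$ in volume $\cO(\phi)$, and Cauchy--Schwarz gives
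\[
I:=\int_{A_t}\norm{\nabla(\varphi^2)}\le C\sqrt{\phi P(t)}.
\]
We bound $P'$ in two ways. First, $|P'|\le\|p^\sharp\|I\le ChI$ by \eqref{eq:sharp}. Second, each face of $A_t$ moves with normal speed $|p(x_i)-p(x_l)|/\norm{\tilde x_i-\tilde x_l}\le Ch^2$. The divergence theorem along the bisector gives $\sin(\phi/2)\int_{\partial A_t}\varphi^2\le I$, so $|P'|\le Ch^2I/\phi$. The geometric mean of the two bounds is $|P'|\le Ch^{3/2}\sqrt P$. Thus $(\sqrt{P(1)}-\sqrt{P(0)})^2\le Ch^3$, and we sum over the six orders.
\end{proof}

For longer rankings define
\begin{equation}\label{eq:A}
A(N)=\max\Big\{\frac1{Nh^2},\ \ \frac1h(Nh)^{-\frac{m-1}{m+1}},\ \ 1\Big\}.
\end{equation}

\begin{lemma}\label{lem:flip}
Fix a query of $\ell$ points. Let $\delta_j$ be the probability that $f$ and $f_j$ answer it differently on the same sample. For either oracle, $\sum_j\delta_j\le C\ell$. For a ranking with $\ell\le N$, we have $\sum_j\delta_j\le C\ell\log(1/h)/A(N)$.
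\end{lemma}
\begin{proof}
The first bound holds because the query touches $\cO(\ell)$ indices. Put $p=f_j-f$. A pair $x,x'$ changes order only if one of its points touches $j$ and
\[
|f(x;\xi)-f(x';\xi)|\le|p(x)-p(x')|\le C\min\{h^3,h^2\norm{x-x'}\}.
\]
Given $\iota$, the difference on the left has density at most $C/\norm{x-x'}$. So the order changes with probability at most $Ch^3/(h+\norm{x-x'})$. Summing over pairs gives $\sum_j\delta_j\le C\ell Nh^2$.

For the remaining bound, classify pairs by the dyadic $T\ge1$ with $Th\le h+\norm{x-x'}<2Th$. There are $\cO(\log(1/h))$ classes. Fix $T$ and tile $\RR^k$ by cubes $Q$ of side $Th$. Let $\ell_Q$ count the query points whose $z$-part lies in the concentric cube of side $5Th$. Then $\ell_Q\le N$ and $\sum_Q\ell_Q\le C\ell$. Consider order changes in class $T$ for which the touching point lies over $Q$. By Lemma~\ref{lem:wires}(c) they affect $\cO(T^m)$ indices. Their contribution to $\sum_j\delta_j$ is therefore at most
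\[
C\min\{T^m,\ \ell_Q^2h^2/T\}\le C(\ell_Qh)^{\frac{2m}{m+1}}\le C\ell_Qh(Nh)^{\frac{m-1}{m+1}}.
\]
The first inequality takes the geometric mean with weights $\frac1{m+1}$ and $\frac m{m+1}$. Summing over $Q$ and $T$ completes the proof.
\end{proof}

\section{Main Theorems and Query Complexities}

Fix $d$ and $\kappa$. We say that a complexity $\cQ$ has \emph{exponent} $a$ if $\cQ(\varepsilon)=\tO(\varepsilon^{-a})$ for all parameters with this $d$ and $\kappa$, and $\cQ(\varepsilon)\ge\varepsilon^{-a+o(1)}$ for some such parameters.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\kappa\ge1$, with $\theta(\kappa)$ not a positive integer. Then $\cQ_2$ has exponent $m/2+2$. Both $\cQ_\infty$ and $\cQ_{\rm val}$ have exponent $\max\{2,m/2\}$.
\end{theorem}

\begin{theorem}\label{thm:trade}
Suppose in addition that $m\ge12$. Then $\cQ_3$ has exponent $m/2+3/2$, and $\cQ_N$ has exponent $m/2+1$ for every fixed $N\ge4$. For $N=\lceil\varepsilon^{-\nu}\rceil$ with $\nu>0$, the exponent of $\cQ_N$ is
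\[
\frac m2+\max\Big\{1-\nu,\ \frac{m-(m-1)\nu}{m+1},\ 0\Big\}.
\]
The lower bounds in this theorem hold for every $m\ge1$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:trade}]
\emph{Upper bounds.} By Lemma~\ref{lem:search}, it suffices to bound the cost of \textsc{Estimate}. Lemma~\ref{lem:short}(a,b) and Lemma~\ref{lem:long}(a) cover $N=2,3,\infty$. For $N\ge4$ and $m\ge12$, the ranges of $K$ in Lemma~\ref{lem:short}(c) and Lemma~\ref{lem:long}(c,b) together cover $[1,h^{-2m/(m-1)}]$. In each range the cost is $\tO(h^{-m}A(K))$, with $A$ from \eqref{eq:A}. Choose $K\ge1$ of order $\min\{N,h^{-2m/(m-1)}\}$ so that no ranking exceeds $N$ points. The cost is then $\tO(h^{-m}A(N))$. Substituting $h=\sqrt\varepsilon$, up to logarithms, gives the stated exponents.

\emph{Lower bounds for $m\ge1$.} Apply Lemma~\ref{lem:wires} to a successful algorithm with budget $\cQ$. For $N\in\{2,3\}$, let $\ell_j$ count the queries that contain a point touching $j$. Then $\sum_j\ell_j\le C\cQ$. Lemmas~\ref{lem:hell} and~\ref{lem:adapt} give, for every $t>0$,
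\[
\frac17\le\frac{C\cQ}{Jt}+\sqrt{Cth^{6-N}}.
\]
Taking $t=ch^{N-6}$ yields $\cQ\ge cJh^{N-6}$.

For any $N$, run the algorithm on $f$ and $f_j$ with the same samples and the same internal randomness. The runs agree until the first differing answer. So $\Pr_f(\cE)-\Pr_{f_j}(\cE)$ is at most the expected sum of $\delta_j$ over the queries of the run on $f$. Lemma~\ref{lem:flip} now gives $\cQ_N\ge cJA(N)/\log(1/h)$, and in the same way $\cQ_{\rm val}\ge cJ$. Here $J\asymp\varepsilon^{-(m-\gamma)/2}$, and the parameters do not depend on $\gamma$. Since $\gamma>0$ is arbitrary, we obtain all the lower bounds except $\cQ_{\rm val}\ge c\varepsilon^{-2}$.

\emph{The bound $\varepsilon^{-2}$ for all $m$.} Take $X=[-R,R]^d$ with $R$ small, $\mu\le1$, $G_\ell=1/2$ and $G_u=2$. Let $f(x;\xi)=\mu\norm x^2/2+\dotprod{\xi,x}$. Give $\xi=\pm e_1$ probability $(1\pm\lambda)/(2d)$, and give each other $\pm e_i$ probability $1/(2d)$. Call the resulting field $V^\lambda$. Since $V^0(0)=0$ and $DV^0(0)=\mu(1-1/d)I$, every $\varepsilon$-equilibrium has norm $\cO(\varepsilon+|\lambda|)$. For $\lambda=\pm3d\varepsilon$ these points are interior, and there $\norm{V^\lambda-V^{-\lambda}}\ge|\lambda|/d=3\varepsilon$. So the two instances share no $\varepsilon$-equilibrium. Their sample laws have affinity $1-\cO(\varepsilon^2)$, and each query uses one sample. Lemma~\ref{lem:adapt} gives $\cQ_{\rm val}\ge c\varepsilon^{-2}$.
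\end{proof}

\begin{corollary}
Under the conditions of Theorem~\ref{thm:trade}, rankings of length $\lceil\varepsilon^{-\nu}\rceil$ attain the value-based exponent if and only if $\nu\ge m/(m-1)$.
\end{corollary}
\begin{proof}
The maximum in Theorem~\ref{thm:trade} vanishes exactly for these $\nu$.
\end{proof}

\begin{remark}
For $\kappa=100$ and $d\ge14$, the exponents for pairs, triples, quadruples and values are $8$, $7.5$, $7$ and $6$. Rankings of logarithmic length, the choice made in \citep{ye}, have exponent $7$.
\end{remark}

\begin{remark}
If $\theta(\kappa)$ is a positive integer, the upper bounds still hold, and the lower bounds hold with $m$ replaced by $\min\{\theta(\kappa)-1,d-2\}$. For $d\ge3$, comparisons are therefore polynomially worse than long rankings at every $\kappa>\kappa_1=5+4\sqrt2$.
\end{remark}

\begin{remark}
Take $k=2$ and $W(z)=c(-z_2,z_1)$ in the construction of Lemma~\ref{lem:embed}. For every $d\ge3$ and $\kappa>5+4\sqrt2$, this gives strongly convex losses whose flow $\dot x=-V(x)$ has closed orbits. The mean dynamics behind the methods of \citep{ye,garg} thus need not converge.
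\end{remark}

\section{Conclusion}

We determined how the cost of finding a directional equilibrium depends on the condition number and on the ranking length. The condition number fixes an effective dimension $m+1$, and the length fixes the cost of examining one cell of the resulting fixed-point problem. Rankings of unlimited length always attain the value-based exponent. For $m\ge12$ we also know the exact loss in the exponent for every shorter length.

Our bounds count queries rather than arithmetic operations, and their constants may be exponential in $d$. The optimal dependence on $d$, the intermediate lengths for $1\le m\le11$, and the exact exponents at the thresholds $\kappa_j$ are left open.

\appendix
\section{Useful Lemmas}

\begin{lemma}[Standard facts]\label{lem:std}
\leavevmode
\begin{enumerate}
\item[(a)] Tensor-product quadratic interpolation on a cube of side $s$ has uniformly bounded weights. Its error for a $C^l$ function $u$ is $\cO(s^l\norm{D^lu}_\infty)$, for $l=2,3$.
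\item[(b)] (Median of means \citep{lugosi}.) If $\EE\norm Y^2\le v$, then $\cO((1+v/\eta^2)\log(2/\delta))$ independent copies of $Y\in\RR^d$ determine $\EE Y$ within $\eta$ with probability at least $1-\delta$.
\item[(c)] (Hopf's extension theorem \citep{hirsch}.) Let $k\ge2$. Suppose a smooth map into $\RR^k\setminus\{0\}$ is defined near the boundary of a $k$-cube and has degree zero there. Then it agrees near the boundary with a smooth map of the whole cube into $\RR^k\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:adapt}
Consider two instances and a set of special queries. Suppose that the two answer laws have affinity at least $1-\delta$ for special queries, and coincide for all others. Let $\ell$ be the number of special queries made by an adaptive algorithm with a finite budget, and let $P,P'$ be the laws of its run. For every event $\cE$ and every $t>0$,
\[
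P(\cE)-P'(\cE)\le\EE_P[\ell]/t+\sqrt{2t\delta}.
\]
\end{lemma}
\begin{proof}
Stop the algorithm just before special query number $\lfloor t\rfloor+1$. Under $P$ this happens with probability at most $\EE_P[\ell]/t$. Condition on the internal randomness. Backward induction over the queries shows that the stopped transcripts have affinity at least $(1-\delta)^{\lfloor t\rfloor}\ge1-t\delta$. Laws with affinity $\rho$ have total variation distance at most $\sqrt{1-\rho^2}$, which here is at most $\sqrt{2t\delta}$.
\end{proof}

\end{document}
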